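# Privacy-Preserving Social Learning in General Networks: A Near-Optimal Trade-off among Agents, Privacy and Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ agents in a general network who learn the best of $M$ options. Each agent remembers only its latest adoption and reports it under $\varepsilon$-local differential privacy. Tao et al. proved that a four-staged dynamics has regret at most $6\delta$, where $\delta$ is the bias of the adopting rule, provided that $N$ exceeds $M^{\Theta(1/\delta^2)}$ and the horizon is at most polynomial in $N$. We give a four-staged algorithm with the same memory and adopting rule that needs only $\widetilde O(1/(\varepsilon\delta)^2)$ agents for $\varepsilon\le1$. This number is polylogarithmic in $M$, and the horizon has no upper limit. More generally, once $N\ge\widetilde\Omega(\varepsilon^{-2}(\alpha^{-2}+\delta^{-2}))$, the algorithm reaches any target regret $\alpha$ within
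$$\widetilde O\left(\frac1{\alpha^2}\Big(1+\frac{M}{\delta\varepsilon\sqrt N}\Big)\right)$$
rounds. Up to logarithmic factors, no choice of private perturbation and anonymous sampling rule is faster. We also show that $O(M^2/(\varepsilon^2\delta^4))$ agents suffice for the unmodified dynamics of Tao et al., and that it cannot avoid the factor $M^2/\varepsilon^2$.

## 1 Introduction

A group can find the best of many uncertain options even when its members keep no record of the past. In the dynamics of Celis, Krafft and Vishnoi [2], an agent copies a random peer and keeps the copied option with a probability that depends on its latest reward. The popularities of the options then serve as the memory of the group.

Tao et al. [1] extended this dynamics to multi-hop networks of agents who do not trust one another. Each of their rounds has four stages:

- **Perturbing:** an agent randomizes its adoption to obtain *Local Differential Privacy* (LDP).
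- **Disseminating:** the randomized reports spread through the network.
- **Sampling:** an agent uses what it has received to select an option.
- **Adopting:** it keeps that option with probability $\beta$ after a good signal, and with probability $1-\beta$ after a bad one.

Their main theorem bounds the regret by $6\delta$, where $\delta=\ln\frac{\beta}{1-\beta}$. However, both the number of agents and the number of messages per agent must be exponential in $1/\delta^2$. This leaves two questions. *How many agents does private social learning need? Given these agents, how fast can they learn?*

We give three results.

1. A new algorithm needs a population that is polylogarithmic in $M$ and nearly quadratic in $1/\delta$. Its regret can be made arbitrarily small for fixed $\beta$ (**Theorem 5.2**).
2. A lower bound shows that its learning time is optimal among anonymous dynamics, up to logarithmic factors (**Theorem 5.3**).
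3. The original algorithm has regret at most $2\delta$ with polynomially many agents and messages. We determine how this population must depend on $M$ and $\varepsilon$ (**Theorem 5.4**).

Table 1 compares the guarantees. The notation $\widetilde O$ hides powers of $\ln(2M/\alpha)$, where $\alpha$ is the target regret.

**Table 1.** Conditions for regret $6\delta$ when $\varepsilon\le1$ and $\delta$ is small. The algorithm of [1] uses exploration rate $\mu=\delta^2/6$.

| Dynamics | Agents $N$ | Rounds $R$ |
|---|---|---|
| Algorithm of [1], as analyzed there | above $M^{4+2\ln5/\delta^2}/(\varepsilon^2\delta^6)$ | from $O(\delta^{-2}\ln\frac M\delta)$ to $\frac{N^{10}\delta}{6M}$ |
| Algorithm of [1], Theorem 5.4(i) | $O(M^2/(\varepsilon^2\delta^4))$ suffice | from $O(\delta^{-2}\ln\frac M\delta)$ on |
| Algorithm of [1], Theorem 5.4(ii) | $\Omega(M^2/(\varepsilon^2\delta^2))$ are needed | any |
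| New algorithm, Theorem 5.2 | $\widetilde O(1/(\varepsilon^2\delta^2))$ suffice | from $\widetilde O\big(\delta^{-2}(1+\frac{M}{\delta\varepsilon\sqrt N})\big)$ on |
| Any anonymous dynamics, Theorem 5.3 | any | $\Omega\big(\delta^{-2}(1+\frac{M}{\delta\varepsilon\sqrt N})\big)$ are needed |

Sec. 2 reviews earlier work and Sec. 3 sets up the model. The algorithm is given in Sec. 4 and the proofs in Sec. 5. Sec. 6 discusses limitations and open problems.

## 2 Related Work

### 2.1 Social Learning

Both [1] and [2] couple the finite population to a multiplicative weights process. The coupling error grows by a factor of five per round, which causes the exponential population. Su, Zubeldia and Lynch [3] and Li et al. [4] show that agents with bounded memory eventually learn the best option on graphs. Lazarsfeld and Alistarh [5] bound the regret and consensus time of memoryless protocols on the complete graph. The messages in [2]–[5] are not private. We know of no earlier improvement of the private guarantee in [1].

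Our sampling rule makes the population run a form of successive elimination [6]. Comparing options with a stored leader at geometrically refined accuracies follows the constant-space algorithm of Liau et al. [7], and our timer is a probabilistic counter in the spirit of Morris [8]. The additional difficulty here is that no agent can store the state of such a procedure. The state must survive in noisy popularities, and every option used for storage costs regret. For the original algorithm we use a shifted form of the logarithmic potential familiar from fixed-share updates [9].

### 2.2 Privacy Preservation in Machine Learning

We use LDP [10], [11] and the bitwise randomized response of [1], [12]. Privacy has also been studied for distributed estimation [13] and for bandits with a shuffler and a central learner [14]. Those learners may accumulate statistics over time.

Our lower bound uses privacy amplification by shuffling [15], [16] as an obstacle to learning. Specifically, it combines the clone decomposition of Feldman, McMillan and Talwar [17] with the change of measure of Auer et al. [18]. The resulting rate is that of prediction with limited advice [19], with about $\delta\varepsilon\sqrt N$ options observed per round.

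## 3 Motivations, Models and Preliminaries

### 3.1 Motivations

The following informal calculation guides the design. From $N$ private reports, a popularity can be estimated to within about $1/(\varepsilon\sqrt N)$. If a fraction $P_j$ of the agents selects option $j$, then its reward moves its popularity by about $\delta P_j$. Hence the group can read the rewards of about $\delta\varepsilon\sqrt N$ options at once. A small group should therefore concentrate on that many options, and treat all other coordinates as noise.

### 3.2 System Model

We follow [1]. The agents are the vertices of a connected non-bipartite graph $\mathcal G$. Time consists of synchronous rounds, each divided into communication slots. There are $M\ge2$ options. In round $r$, option $j$ has a quality signal $\Phi^r_j\sim\mathsf{Bernoulli}(\eta_j)$, which is common to all agents selecting it. The signals are independent and the means are unknown. Let $j^*$ be a best option and $\Delta_j=\eta_{j^*}-\eta_j$.

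Between rounds, agent $i$ retains only its adoption vector $\mathbf X^r_i\in\{\mathbf 0,\mathbf e_1,\dots,\mathbf e_M\}$, where $\mathbf 0$ means no adoption. Throughout, $\frac12<\beta\le\frac e{e+1}$, so that $0<\delta\le1$ and $1-\beta>\frac14$. We write
$$p=\frac1{e^{\varepsilon/2}+1},\qquad \kappa=\frac1{1-2p}=\frac{e^{\varepsilon/2}+1}{e^{\varepsilon/2}-1}.$$
Thus $\kappa\ge1$, and $\kappa=\Theta(1/\varepsilon)$ for $\varepsilon\le1$.

### 3.3 Social Learning Dynamics

Let $S^r_j$ and $D^r_j$ be the numbers of agents that select and adopt option $j$ in round $r$, and let $D^r=\sum_jD_j^r$. The popularity of $j$ is $Q^r_j=D^r_j/D^r$, and we take $Q^r$ uniform if $D^r=0$. As in [1], $Q^0$ is uniform. The regret is
$$\mathsf{Regret}_N(R)=\eta_{j^*}-\frac1R\sum_{r=1}^R\mathbb E\langle Q^{r-1},\Phi^r\rangle=\frac1R\sum_{r=0}^{R-1}\mathbb E\langle Q^r,\Delta\rangle. \tag{1}$$
In every dynamics considered here, an agent that selects $j$ adopts it independently with probability
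$$b^r_j=(1-\beta)e^{\delta\Phi^r_j}\in\{1-\beta,\beta\}, \tag{2}$$
and otherwise adopts nothing.

We call the algorithm of [1] the *baseline*. In it, every agent with a non-null adoption flips each bit of its vector independently with probability $p$. It then sends $W$ copies of the result, called tokens, along independent random walks. Let $\Lambda_{i,j}$ be the average $j$-th bit of the tokens that stop at agent $i$. This agent computes
$$\widetilde Q_{i,j}=\max\{\kappa(\Lambda_{i,j}-p),0\},\qquad \widehat Q_{i,j}=\widetilde Q_{i,j}\Big/\sum_{j'}\widetilde Q_{i,j'},$$
and selects $j$ with probability $P_{i,j}=(1-\mu)\widehat Q_{i,j}+\mu/M$. To cover the degenerate cases, we set $\Lambda_{i,j}=\frac12$ if no token arrives, and take $\widehat Q_i$ uniform if $\widetilde Q_i=\mathbf 0$. A round lasts until all walks have finished.

The main theorem of [1] takes $6\mu\le\delta^2$ and $W=hg(N)$ for a constant $h>1$. Its principal hypothesis is
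$$\Big(\frac{4M(2M+1)\kappa}{\mu(1-\beta)}\Big)^2\frac{M^{2\ln5/\delta^2}}{\delta^2}\ln N<g(N)<N. \tag{3}$$
It concludes that $\mathsf{Regret}_N(R)\le6\delta$ for $\delta^{-2}\ln\frac{4M}{\mu(1-\beta)}\le R\le\frac{N^{10}\delta}{6M}$.

Our lower bound concerns the following class.

**Definition 3.1.** An *anonymous $\varepsilon$-private dynamics* proceeds as follows in round $r$.

1. All agents independently apply the same $\varepsilon$-LDP mechanism to their vectors $\mathbf X_i^{r-1}$. Let $H^r$ be the multiset of outputs. The mechanism may depend on $H^1,\dots,H^{r-1}$ and on shared random bits.
2. The $N$ selections are drawn, with fresh randomness, from a joint distribution determined by $H^1,\dots,H^r$ and the shared bits.
3. The agents adopt according to (2).

This class permits unlimited communication of anonymous reports and perfect recall of them.

### 3.4 Preliminaries

#### 3.4.1 Metropolis–Hastings Random Walk

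Let $\Psi(i,i')=\min\{1/\deg i,1/\deg i'\}$ on the edges of $\mathcal G$, and put the remaining mass of each row on the diagonal. The powers of $\Psi$ converge to the uniform matrix. As in [1], the walk length $\tau$ is chosen so that
$$|\Psi^\tau(i,i')-1/N|\le N^{-3}\quad\text{for all }i,i'. \tag{4}$$

#### 3.4.2 Local Differential Privacy

A mechanism $\mathcal F$ is $\varepsilon$-LDP if $\mathbb P[\mathcal F(\mathbf X)\in\mathcal K]\le e^\varepsilon\,\mathbb P[\mathcal F(\mathbf X')\in\mathcal K]$ for all events $\mathcal K$ and all adoption vectors $\mathbf X,\mathbf X'$. We include the null vector in this requirement. The baseline does not protect that vector, since an agent holding it launches no tokens.

#### 3.4.3 Basic Facts

**Theorem 3.1** (Hoeffding and Chernoff bounds [20]). Let $Z_1,\dots,Z_n$ be independent, each taking values in an interval of length $c$. Then $\ln\mathbb Ee^{s(Z_1-\mathbb EZ_1)}\le s^2c^2/8$, and
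$$\mathbb P\Big[\max_{t\le n}\sum_{i\le t}(Z_i-\mathbb EZ_i)\ge u\Big]\le e^{-2u^2/(nc^2)}\qquad(u>0).$$
If $Z$ is binomial with mean $u$, then $\mathbb P[Z\ge2u]\le e^{-u/3}$ and $\mathbb P[Z\le u/2]\le e^{-u/8}$.

**Lemma 3.1.** If $Z\sim\mathsf{Bin}(n-1,\pi)$, then $\mathbb E\frac1{1+Z}\le\frac1{n\pi}$. If $Z$ is any sum of independent Bernoulli variables, then $\mathbb E\ln(1+Z)\ge\ln\mathbb EZ$.

*Proof.* We have $\mathbb E\frac1{1+Z}=\int_0^1\mathbb Et^Z\,dt$. In the first case the integrand is $(1-\pi+\pi t)^{n-1}$. In the second it is at most $e^{-(1-t)\mathbb EZ}$, so the integral is at most $1/\mathbb EZ$. Jensen's inequality completes the proof. ∎

## 4 Algorithm

The population simulates a finite automaton that searches for a good option. The state of the automaton is written into the distribution from which the agents select. One round later, the agents recover both this state and the new rewards from the private reports. They need not remember anything else, not even the round number.

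Fix a target $\alpha\in(0,1]$. Let $\rho=2^{-J}$ be the largest power of two not exceeding $\alpha/256$, and put
$$x=\frac M\rho,\qquad \lambda=\lceil120\ln x\rceil,\qquad d=\Big\lceil\log_2\Big(\frac{4\lambda}\rho+1\Big)\Big\rceil,\qquad q=\frac{\rho}{4d\lambda J},$$
$$I_0=4,\qquad I_1=2^{d+1}Jd\lambda,\qquad K=\frac{\sqrt{N/\lambda}}{3400\,\kappa},\qquad \zeta=\frac1{600K}.$$
We require
$$K\ge\max\{I_1,1/\delta\}. \tag{5}$$
Let $k=\min\{M,\lfloor\delta K\rfloor\}$, and partition the options into $m=\lceil M/k\rceil$ fixed *blocks* of size at most $k$.

With $L=\ln(2M/\alpha)$, we have $J,d,\lambda=O(L)$ and $I_1=O(L^4/\alpha)$. We will also use the crude bounds
$$x\ge512,\qquad \max\{2M+2,\,m,\,1/\rho,\,J,\,d\}\le x,\qquad\lambda\le2x. \tag{6}$$

### 4.1 Stage 1: Perturbing

Every agent, whether or not it has an adoption, flips each bit of $\mathbf X^{r-1}_i$ independently with probability $p$. The result is its report $\widetilde{\mathbf X}^r_i$.

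### 4.2 Stage 2: Disseminating

Each agent appends to its report the binary digits of a fresh uniform residue modulo the integer $B=2m/(q\rho^2)$. The agents then run linear averaging [21] for $\tau$ slots. In each slot, agent $i$ replaces its vector $v_i$ by $\sum_{i'}\Psi(i,i')v_{i'}$, with every entry rounded to the nearest multiple of $1/(8N\tau)$. Finally, it rounds $Nv_i$ to the nearest integer vector.

By Theorem 5.1 below, every agent obtains the exact sum of the initial vectors. All agents therefore know $\Lambda^r=\frac1N\sum_i\widetilde{\mathbf X}^r_i$ and the sum of the residues modulo $B$. The latter is uniform, and it supplies the shared coins used next.

### 4.3 Stage 3: Sampling

**The automaton.** A state has a *leader* $\ell$ and a set $A$ of *challengers*. It is *idle* if $A=\emptyset$, and otherwise it belongs to a *trial*. In each round, the automaton reads the signals of $A\cup\{\ell\}$ and moves by the following rules.

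- *Starting.* When idle, with probability $q$ it draws a uniform block and sets $A$ to that block without $\ell$.
- *Phases.* A trial runs through phases with scales $\theta=\frac12,\frac14,\dots,\rho$. In each phase, $A$ is sorted and cut into consecutive *chunks* of $d$ options, the last of which may be shorter. A phase consists of $d$ tests. Test $t$ compares the $t$-th member of every chunk, where there is one, with $\ell$.
- *Tests.* Each chunk has one counter, which starts the test at $0$. In each round it adds $\Phi_j-\Phi_\ell$, where $j$ is the member being tested. If it reaches $-2\lambda/\theta$, it freezes and $j$ is *marked*. If it reaches $2\lambda/\theta$, then $j$ is *promoted*: the automaton becomes idle with leader $j$, breaking ties by index.
- *Timing.* Each round of a test is a *tick* with probability $\theta^2$. The test ends at its $\lambda$-th tick.
- *Ending a phase.* The marked challengers are removed. The automaton becomes idle with leader $\ell$ if no challenger is left, if $\theta=\rho$, or if a fair coin shows tails. Otherwise the next phase begins.

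A trial state thus consists of $\ell$, $A$, $\theta$, $t$, the tick count, the marks, and one $d$-bit counter per chunk.

**Encoding.** The challenger of largest index has *type 1*, and the others have *type 0*. A challenger of type $c$ gets a label $n\in\{0,\dots,I_c-1\}$.

- The label of a type 0 challenger in position $u$ of its chunk records its mark and the $u$-th bit of that chunk's counter.
- The label of the type 1 challenger records its mark, the whole counter of the last chunk, $\theta$, $t$ and the tick count.

The leader, the set $A$ and the labels determine the state. Only surviving challengers are used for storage, which will keep its cost in regret small.

Let $w_0=\frac1{60k}$ and $w_1=\frac1{60}$. Let $o_c$ be the least odd integer with $o_c\ge2\delta I_c$, and put $\gamma_c=\delta/o_c$. A state $s$ is encoded by a distribution $P(s)$ on $A\cup\{\ell\}$. A challenger $j$ of type $c$ with label $n$ receives
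$$P_j(s)=w_ce^{2\gamma_cn}\in[w_c,ew_c].$$
The leader receives the remainder, which is at least $1-2e/60>0.9$.

**Decoding and selecting.** The *signature* of a state $s$ together with signals $\Phi$ on $A\cup\{\ell\}$ is the vector $z$ with $z_j=P_j(s)e^{\delta\Phi_j}$ on that set and $z_j=0$ elsewhere. In round $r$, every agent computes
$$\widehat z^{\,r}_j=\kappa(\Lambda^r_j-p)/(1-\beta).$$
Suppose some signature lies at $\ell_\infty$-distance less than $\zeta/2$ from $\widehat z^{\,r}$. By Lemma 5.1 below, it identifies a unique pair $(s,\Phi)$. The agent then obtains $s^r$ by one move of the automaton from this pair, using the shared coins. If there is no such signature, $s^r$ is a fixed default idle state.

All agents obtain the same $s^r$. Each of them selects independently from $P^r=P(s^r)$.

### 4.4 Stage 4: Adopting

Each agent applies rule (2), and then discards everything except its adoption.

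## 5 Analysis

We treat communication in Sec. 5.1, regret in Sec. 5.2 and privacy in Sec. 5.3.

### 5.1 Communication Complexity

**Theorem 5.1.** Stage 2 gives every agent the exact sum of the initial vectors. It takes $\tau$ slots and uses $O((M+L)\log(N\tau))$ bits per edge and slot.

*Proof.* Without rounding, (4) puts each final entry within $N^{-2}$ of the true average. Since $\Psi$ does not increase the $\ell_\infty$-norm, the rounding errors add up to at most $1/(16N)$. After multiplication by $N$, the error is at most $\frac1N+\frac1{16}<\frac12$. Each vector has $M+O(L)$ entries in $[0,1]$. ∎

**Remark 5.1.** The baseline may send $O(g(N))$ messages of $O(M+\log N)$ bits per edge and slot, where $g(N)/\ln N\to\infty$. Under (5) we have $L=O(M+\log N)$. Our algorithm therefore fits this budget whenever $\tau$ is polynomial in $N$.

### 5.2 Convergence

#### 5.2.1 Main Results

**Theorem 5.2.** There is an absolute constant $C$ with the following property. Let $\varepsilon>0$, $\alpha\in(0,1]$ and $L=\ln(2M/\alpha)$, and suppose that
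$$N\ge C\kappa^2\Big(\frac{L}{\delta^2}+\frac{L^9}{\alpha^2}\Big). \tag{7}$$
Then, for all means $\eta$ and every $R\ge1$, the algorithm of Sec. 4 satisfies
$$\mathsf{Regret}_N(R)\le\alpha+\frac{CL^4}{\alpha R}\Big(1+\frac{\kappa M\sqrt L}{\delta\sqrt N}\Big).$$

**Theorem 5.3.** For every anonymous $\varepsilon$-private dynamics and all $N,R\ge1$, there are means $\eta$ such that
$$\mathsf{Regret}_N(R)\ge\frac1{128}\min\left\{1,\sqrt{\frac1R\max\Big\{1,\frac{4M}{\delta(e^\varepsilon-1)\sqrt N}\Big\}}\right\}.$$

**Theorem 5.4.** The baseline has the following properties.

(i) Suppose $0<\mu\le\frac16$ and $\min\{N,W\}\ge900\kappa^2M^2/\mu^2$. Then, for every $R\ge1$,
$$\mathsf{Regret}_N(R)\le\frac\delta8+\frac{3\mu}\delta+\frac1{\delta R}\ln\frac{4M}{\mu(1-\beta)}.$$
In particular, if $6\mu\le\delta^2$, the regret is at most $2\delta$ for all $R\ge\delta^{-2}\ln\frac{4M}{\mu(1-\beta)}$.

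(ii) Suppose $\varepsilon\le1$ and $\eta=(1,0,\dots,0)$. Then $\mathsf{Regret}_N(R)\ge c\min\{1,\kappa M/\sqrt N\}$ for all $\mu$, $W$ and $R$, where $c>0$ is an absolute constant.

**Remark 5.2.** Let $\varepsilon\le1$ and $\alpha<1/256$, and assume (7). Our algorithm satisfies Definition 3.1. Theorems 5.2 and 5.3 therefore determine the least horizon at which an anonymous dynamics can guarantee regret $2\alpha$. Up to a factor $O(L^{9/2})$, it is
$$\alpha^{-2}\Big(1+\frac M{\delta\varepsilon\sqrt N}\Big).$$
Taking $\alpha=\delta$ gives the new algorithm's entry in Table 1. Moreover, (3) implies the hypothesis of Theorem 5.4(i), so that result contains the main theorem of [1].

#### 5.2.2 Detailed Proof of Theorem 5.2

We first show that the population simulates the automaton reliably. We then bound the regret of the automaton.

**Lemma 5.1.** The signatures of distinct pairs $(s,\Phi)$ are at $\ell_\infty$-distance at least $\zeta$. Every signature is at distance more than $1/3$ from every constant vector.

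*Proof.* The leader's coordinate exceeds $0.9$, and every other coordinate is at most $e^2/60<0.13$. This proves the second claim, and it separates pairs with different leaders.

By (5) and the choice of $k$, we have $\zeta\le\frac1{600}\min\{\delta/k,1/I_1\}$. Since $o_c\le2\delta I_c+2$,
$$w_0\gamma_0\ge\frac{\delta}{600k}\ge\zeta,\qquad w_1\gamma_1\ge\frac{\min\{\delta,1/I_1\}}{240}\ge\zeta.$$
Pairs with the same leader but different sets $A$ differ by at least $w_0\ge\zeta$ in some coordinate.

Now suppose that $\ell$ and $A$ agree, so that the types agree too. A challenger's coordinate is
$$z_j=w_c\exp\big(\gamma_c(2n+o_c\Phi_j)\big).$$
As $o_c$ is odd, the integer $2n+o_c\Phi_j$ determines both $\Phi_j$ and $n$. Changing this integer moves $z_j$ by at least $w_c\gamma_c\ge\zeta$. If all these integers agree, the pairs differ only in $\Phi_\ell$. In that case $z_\ell$ differs by at least $0.9\delta\ge\zeta$. ∎

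Say that round $r\ge2$ *fails* if the agents do not decode the pair $(s^{r-1},\Phi^{r-1})$. Say that round $1$ fails if they do not fall back to the default state.

**Lemma 5.2.** Given the earlier states and signals, each round fails with probability at most $x^{-119}$.

*Proof.* Let $r\ge2$, and let $z$ be the signature of $(s^{r-1},\Phi^{r-1})$. The $j$-th bits of the $N$ reports are independent, with mean $p+(1-\beta)z_j/\kappa$. Theorem 3.1 and $1-\beta>\frac14$ give
$$\mathbb P\big[\|\widehat z^{\,r}-z\|_\infty\ge\zeta/2\big]\le2M\exp\Big(-\frac{N\zeta^2}{32\kappa^2}\Big)\le2Me^{-\lambda}\le x^{-119}.$$
For $r=1$, all $D^0_j$ are equal, so the same estimate holds with a constant vector $z$. In both cases Lemma 5.1 finishes the proof. ∎

The next two lemmas concern the *ideal* automaton, which never fails. Write $a_j=\eta_j-\eta_\ell$ for the advantage of option $j$ over the leader.

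Without changing the law of a trial, we may give each test its own infinite sequence of signals and ticks, and each phase its own fair coin. Put $n_\theta=\lambda/\theta^2$. A test at scale $\theta$ is *good* if both of the following hold:

- Its $\lambda$-th tick occurs at a time in $(n_\theta/2,\,2n_\theta]$.
- For every $j$, the first $2n_\theta$ partial sums of $\Phi_j-\Phi_\ell-a_j$ have absolute value below $\lambda/\theta$.

**Lemma 5.3.** Given the block and the fair coins, all tests of a trial are good with probability at least $1-x^{-17}$. In a good test at scale $\theta$:

(a) a promoted option has $a_j>\theta/2$, and a newly marked option has $a_j<-\theta/2$;

(b) unless another option is promoted, a tested option with $a_j\ge6\theta$ is promoted, and one with $a_j\le-6\theta$ is marked.

*Proof.* By Theorem 3.1, the first condition is violated with probability at most $e^{-\lambda/6}+e^{-\lambda/4}$, and the second with probability at most $2Me^{-\lambda/4}$. There are at most $Jd$ tests, and $Jd(2M+2)e^{-\lambda/6}\le x^{-17}$ by (6).

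If a counter reaches $2\lambda/\theta$ at a time $u\le2n_\theta$, then $ua_j>\lambda/\theta$, so $a_j>\theta/2$. The lower threshold is symmetric, which proves (a).

If $|a_j|\ge6\theta$, then $|a_j|n_\theta/2\ge3\lambda/\theta$. By time $n_\theta/2$, the counter has therefore reached the threshold with the sign of $a_j$. This proves (b). ∎

Define the *cost* of a round in state $s$ as $\langle P(s),\Delta\rangle\in[0,1]$, and let $G=576m/q$.

**Lemma 5.4.** From an idle state, the ideal automaton has expected cost at most $GJ+20\rho R$ over $R$ rounds. From an arbitrary state, it has expected cost at most $x^8+20\rho R$.

*Proof.* A *cycle* consists of one idle round and the trial it starts, if any. Consider a cycle with leader $\ell$.

*Cost of the cycle.* A trial reaches scale $\theta$ with probability at most $2\theta$. Given the past, that phase lasts at most $d\lambda/\theta^2$ rounds in expectation. The mean length of the cycle is thus at most
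$$1+q\sum_\theta\frac{2d\lambda}\theta\le1+\frac{4qd\lambda}\rho\le2.$$
If all earlier tests were good, every challenger at scale $\theta$ has $a_j>-12\theta$. This follows from Lemma 5.3(b) at scale $2\theta$, and it is trivial for $\theta=\frac12$. Each round of the phase then costs at most $\Delta_\ell+12\theta$. Hence the expected cost of the cycle is at most
$$2\Delta_\ell+q\sum_\theta\big(2\theta\cdot12\theta+x^{-17}\big)\frac{d\lambda}{\theta^2}\le2\Delta_\ell+25qd\lambda J\le2\Delta_\ell+7\rho. \tag{8}$$

*Progress in the cycle.* Consider the potential $U=\ln\max\{1,\Delta_\ell/\rho\}\in[0,J]$. By Lemma 5.3(a), it can increase only if a trial starts and some test is not good.

Suppose $\Delta_\ell\ge6\rho$, and choose the scale $\theta^*$ with $6\theta^*\le\Delta_\ell<12\theta^*$. With probability at least $\frac qm\cdot2\theta^*\cdot\frac12\ge\frac{q\Delta_\ell}{12m}$, three things happen: a trial starts on the block of $j^*$, the fair coins allow it to reach $\theta^*$, and all tests are good.

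On this event $j^*$ is never marked, so some option is promoted at a scale at least $\theta^*$. Its advantage exceeds $\theta^*/2>\Delta_\ell/24$. Thus $U$ drops by at least $\ln\frac{24}{23}\ge\frac1{24}$. Writing $U'$ for the potential after the cycle, we obtain in all cases
$$G\,\mathbb E[U'-U]\le576mJx^{-17}-2\Delta_\ell\mathbf 1_{\{\Delta_\ell\ge6\rho\}}\le\rho-2\Delta_\ell\mathbf 1_{\{\Delta_\ell\ge6\rho\}}. \tag{9}$$

*Summation.* By (8) and (9), the expected cost of a cycle plus $G\,\mathbb E[U'-U]$ is at most $20\rho$. The first $R$ rounds lie within the first $R$ cycles, and costs are nonnegative. Summing over these cycles proves the first claim.

From an arbitrary state, the expected time to become idle is at most $\sum_\theta d\lambda/\theta^2\le2d\lambda/\rho^2$. By (6), $GJ+2d\lambda/\rho^2\le4608x^6+4x^4\le x^8$, which proves the second claim. ∎

*Proof of Theorem 5.2.* For $C$ large enough, (7) implies (5). Let $T=x^9$. On a window of at most $2T$ rounds, couple the real states with an ideal run until the first failure. By Lemma 5.2, a failure occurs with probability at most $2Tx^{-119}\le\rho$. Failures therefore add at most $\rho$ per round to the expected cost.

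If $R<T$, we apply the first part of Lemma 5.4 from the default state. If $R\ge T$, we split the rounds into windows with lengths in $[T,2T]$ and apply the second part to each, noting that $x^8\le\rho T$. In both cases,
$$\sum_{r=1}^R\mathbb E\langle P^r,\Delta\rangle\le GJ+22\rho R. \tag{10}$$

It remains to pass from selections to popularities. Given $P^r$ and $\Phi^r$, the agents act independently, and each adopts some option with probability $\bar b=\langle P^r,b^r\rangle$. By Lemma 3.1,
$$\mathbb E\big[Q^r_j\mathbf 1_{\{D^r>0\}}\mid P^r,\Phi^r\big]=NP^r_jb^r_j\;\mathbb E\frac1{1+\mathsf{Bin}(N-1,\bar b)}\le\frac{P^r_jb^r_j}{\bar b}\le3P^r_j.$$
Also $\mathbb P[D^r=0]\le(3/4)^N\le\rho$. Now (1) and (10) give
$$\mathsf{Regret}_N(R)\le67\rho+\frac{3GJ+1}R.$$
Here $67\rho\le\alpha$ and $GJ=2304\,md\lambda J^2/\rho=O(mL^4/\alpha)$. Finally,
$$m\le2+\frac{2M}{\delta K}=O\Big(1+\frac{\kappa M\sqrt L}{\delta\sqrt N}\Big).\qquad∎$$

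#### 5.2.3 Detailed Proof of Theorem 5.3

We need a total variation form of amplification by shuffling. We derive it from the decomposition of [17].

**Lemma 5.5.** Let $N$ agents independently apply an $\varepsilon$-LDP mechanism to fixed inputs. Changing one input changes the law of the multiset of outputs by at most $(e^\varepsilon-1)/(2\sqrt N)$ in total variation.

*Proof.* Let $\omega$ and $\omega'$ be the two output laws of the changed agent. The output law of every other agent is at least $e^{-\varepsilon}\omega$. We may therefore regard it as a *clone* that draws from $\omega$ with probability $e^{-\varepsilon}$, and that draws from a residual law otherwise.

Condition on the set of clones, of size $n$, and on the outputs of the remaining unchanged agents. List the other $n+1$ outputs in random order as $y_0,\dots,y_n$. Their likelihood ratio with respect to $\omega^{\otimes(n+1)}$ is $\frac1{n+1}\sum_if(y_i)$, where $f=d\omega'/d\omega$.

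Under $\omega$, the function $f$ has mean $1$ and lies in $[e^{-\varepsilon},e^\varepsilon]$. Its variance is thus at most $(e^\varepsilon-1)(1-e^{-\varepsilon})$. By Cauchy–Schwarz, the conditional distance is at most
$$\frac12\sqrt{\frac{(e^\varepsilon-1)(1-e^{-\varepsilon})}{n+1}}.$$
Lemma 3.1 gives $\mathbb E\frac1{n+1}\le e^\varepsilon/N$, and Jensen's inequality completes the proof. ∎

*Proof of Theorem 5.3.* We bound the regret averaged over $M$ fixed instances, so we may fix the shared bits. Put
$$\chi=\min\Big\{1,\frac{\delta(e^\varepsilon-1)\sqrt N}{4M}\Big\},\qquad a=\frac18\min\{1,(R\chi)^{-1/2}\}.$$
Under $\mathbb P_0$ all means equal $\frac12$. Under $\mathbb P_j$ the mean of option $j$ is raised to $\frac12+a$.

Fix a history $\mathcal H=(H^1,\dots,H^r)$. Let $\pi_j^1$ and $\pi_j^0$ be the laws of $H^{r+1}$ given $\mathcal H$ and given $\Phi^r_j=1$ or $\Phi_j^r=0$, respectively, with the other signals fair.

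Couple these two experiments so that the selections and the other signals agree. Only agents selecting $j$ can then adopt differently, and we can arrange that each does so with probability $2\beta-1\le\delta/2$. Lemma 5.5, the triangle inequality and convexity give
$$\mathrm{TV}(\pi^1_j,\pi^0_j)\le\frac\delta2\,\mathbb E[S^r_j\mid\mathcal H]\,\frac{e^\varepsilon-1}{2\sqrt N}.$$
Since $\sum_jS^r_j=N$ and each distance is at most $1$,
$$\frac1M\sum_j\mathrm{TV}(\pi_j^1,\pi_j^0)\le\chi. \tag{11}$$

The conditional law of $H^{r+1}$ is $\frac12\pi^1_j+\frac12\pi^0_j$ under $\mathbb P_0$. Under $\mathbb P_j$ it is $(\frac12+a)\pi^1_j+(\frac12-a)\pi^0_j$. The KL divergence of the former from the latter is at most the $\chi^2$-divergence, and hence at most
$$4a^2\int\frac{(d\pi^1_j-d\pi^0_j)^2}{d\pi^1_j+d\pi^0_j}\le8a^2\,\mathrm{TV}(\pi^1_j,\pi^0_j).$$
The law of $H^1$ does not depend on the instance. By the chain rule and (11), the laws of $(H^1,\dots,H^R)$ satisfy $\frac1M\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le8a^2R\chi\le\frac18$. Pinsker's and Jensen's inequalities then give $\frac1M\sum_j\mathrm{TV}(\mathbb P_0,\mathbb P_j)\le\frac14$.

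The conditional mean of $S^r_j/N$ is the same $[0,1]$-valued function of the history in every instance. Therefore, for $1\le r\le R$,
$$\frac1M\sum_j\mathbb E_j\frac{S^r_j}N\le\frac1M+\frac14\le\frac34.$$
Since $1-Q^r_j\ge(D^r-D^r_j)/N$, we have $\mathbb E_j[1-Q^r_j]\ge\frac14\mathbb E_j[1-S^r_j/N]$. The average of $\mathbb E_j[1-Q_j^r]$ over $j$ is thus at least $\frac1{16}$. The same holds for $r=0$, because $Q^0$ is uniform.

Under $\mathbb P_j$ we have $\langle Q^r,\Delta\rangle=a(1-Q^r_j)$. By (1), some instance has regret at least $a/16$. ∎

#### 5.2.4 Detailed Proof of Theorem 5.4

For part (i), we fix the whole sequence of signals and take expectations over the agents' coins. Put $\nu=\mu/M$, so that $\nu N\ge1800/\mu$. We track the potential
$$\psi_r=\ln(Q^r_{j^*}+\nu/2).$$
Errors in this potential add up over the rounds instead of multiplying.

Within round $r$, write $Q=Q^{r-1}$, $D=D^{r-1}$, $\Phi=\Phi^r$ and $P=\frac1N\sum_iP_i$. In the next two lemmas we condition on the first $r-1$ rounds and assume $D\ge N/8$.

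**Lemma 5.6.** For all $i$ and $j$, $\mathbb E(\widetilde Q_{i,j}-Q_j)^2\le\nu^2/9$.

*Proof.* Let $n_0=\min\{N,W\}$. First condition on the reports. Let $y_t$ be the $j$-th bit of token $t$, and let $\bar y$ be the average of these $DW$ bits. Let $Z_t$ indicate that token $t$ stops at $i$. Put
$$V=\sum_tZ_t,\qquad Y=\sum_tZ_t(y_t-\bar y),\qquad v=\mathbb EV.$$
By (4), $v\ge DW(N^{-1}-N^{-3})\ge W/9$. Since $\sum_t(y_t-\bar y)=0$, (4) also gives $|\mathbb EY|\le DW/N^3\le v/N$. Both $V$ and $Y$ have variance at most $v$.

When $V>0$ we have $\Lambda_{i,j}-\bar y=Y/V$. By Chebyshev's inequality,
$$\mathbb E(\Lambda_{i,j}-\bar y)^2\le\frac{4\,\mathbb EY^2}{v^2}+\mathbb P\Big[V<\frac v2\Big]\le\frac8v+\frac4{N^2}\le\frac{73}{n_0}.$$
Over the perturbation, $\bar y$ has mean $p+Q_j/\kappa$ and variance at most $\frac1{4D}\le\frac2{n_0}$. Clipping at zero cannot increase the distance to $Q_j$. The root mean square error of $\widetilde Q_{i,j}$ is thus at most
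$$\frac{\kappa(\sqrt{73}+\sqrt2)}{\sqrt{n_0}}\le\frac{10\kappa}{\sqrt{n_0}}\le\frac\nu3.\qquad∎$$

**Lemma 5.7.** We have $\delta(\Phi_{j^*}-\langle Q,\Phi\rangle)\le\mathbb E\psi_r-\psi_{r-1}+\delta^2/8+2.9\mu$.

*Proof.* Write $j=j^*$.

*Sampling.* Let $E_i=\|\widetilde Q_i-Q\|_1$, so that $\mathbb EE_i\le\mu/3$ by Lemma 5.6. The sum of the entries of $\widetilde Q_i$ differs from $1$ by at most $E_i$. Hence
$$\mathrm{TV}(\widehat Q_i,Q)\le E_i,\qquad P_{i,j}\ge\frac{(1-\mu)(\widetilde Q_{i,j}+\nu)}{1+E_i}.$$
The first inequality gives
$$\mathbb E\langle P,\Phi\rangle\le\langle Q,\Phi\rangle+4\mu/3. \tag{12}$$
To use the second, put $y=\widetilde Q_{i,j}+\nu\ge\nu$ and $z=Q_j+\nu$. Then $\ln\frac zy\le\frac{z-y}y=\frac{z-y}z+\frac{(z-y)^2}{yz}$. By Lemma 5.6,
$$\mathbb E\ln\frac zy\le\frac{\nu/3+\nu/9}z\le\frac\nu{2z}\le\ln\frac z{z-\nu/2}.$$
That is, $\mathbb E\ln y\ge\psi_{r-1}$. By concavity of the logarithm and $-\ln(1-\mu)\le1.2\mu$,
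$$\mathbb E\ln P_j\ge\frac1N\sum_i\mathbb E\ln P_{i,j}\ge\psi_{r-1}-1.2\mu-\mu/3. \tag{13}$$

*Adopting.* Condition also on $P_1,\dots,P_N$. Expanding the product shows that
$$(Q^r_j+\nu/2)(D^r+2/\nu)\ge D^r_j+1,$$
and this holds even when $D^r=0$. We apply Lemma 3.1 to $D^r_j$, Jensen's inequality to $D^r$, and then the moment bound of Theorem 3.1:
$$\begin{aligned}\mathbb E[\psi_r\mid P_1,\dots,P_N]&\ge\ln(NP_jb^r_j)-\ln\big(N\langle P,b^r\rangle+2/\nu\big)\\&\ge\ln P_j+\delta\Phi_j-\ln\sum_{j'}P_{j'}e^{\delta\Phi_{j'}}-\frac8{\nu N}\\&\ge\ln P_j+\delta(\Phi_j-\langle P,\Phi\rangle)-\frac{\delta^2}8-\frac\mu{200}.\end{aligned}$$
Here and in (13), $P_j$ and $P_{j'}$ denote coordinates of the average $P$. Combining this with (12) and (13) proves the lemma, since $1.2+\frac13+\frac43+\frac1{200}<2.9$. ∎

*Proof of Theorem 5.4(i).* The potential ranges over an interval of length $\Gamma=\ln(1+2/\nu)$. If $D^{r-1}<N/8$, the inequality of Lemma 5.7 therefore still holds after adding $1+\Gamma\le3/\nu$ to its right side.

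Given the selections, the agents adopt independently, each with probability at least $\frac14$. For $r\ge2$, Theorem 3.1 gives $\mathbb P[D^{r-1}<N/8]\le e^{-N/32}\le32/N$. The expected addition is thus at most $96/(\nu N)<0.1\mu$.

Summing over $r=2,\dots,R$ and bounding the first round by $1$, we get
$$\sum_{r=1}^R\mathbb E\big[\Phi^r_{j^*}-\langle Q^{r-1},\Phi^r\rangle\big]\le\frac{\delta+\Gamma}\delta+R\Big(\frac\delta8+\frac{3\mu}\delta\Big).$$
Since $e^\delta\le\frac1{1-\beta}$, we have $\delta+\Gamma\le\ln\frac{4M}{\mu(1-\beta)}$. Averaging over the signals completes the proof. ∎

*Proof of Theorem 5.4(ii).* Fix a round and an agent $i$. Condition on the previous adoptions and on the routes of all tokens. If $i$ receives no token, it selects uniformly. Otherwise, let $u_{i'}$ be the fraction of its tokens that come from agent $i'$. Then
$$\widetilde Q_{i,j}=(\bar X_j+\xi_j)^+,\qquad \xi_j=\kappa\sum_{i'}u_{i'}\big(\widetilde X_{i',j}-\mathbb E\widetilde X_{i',j}\big),$$
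where $\bar X_j=\sum_{i'}u_{i'}X_{i',j}\in[0,1]$.

The variables $\xi_j$ are independent and centered. For $\varepsilon\le1$ we have $p(1-p)\ge\frac15$, so their common variance satisfies
$$v^2=\kappa^2p(1-p)\sum_{i'}u_{i'}^2\ge\frac{\kappa^2}{5N}.$$
A centered Bernoulli variable with variance $s\ge\frac16$ has fourth moment $s(1-3s)\le3s^2$. Hence $\mathbb E\xi_j^4\le3v^4$. Hölder's inequality then gives $\mathbb E\xi_j^+=\frac12\mathbb E|\xi_j|\ge v/\sqrt{12}$.

Let $Y=\sum_{j\ge2}\xi_j^+$. We have $\mathbb EY\ge(M-1)v/\sqrt{12}$ and $\mathbb EY^2\le(M-1)^2v^2$. By the Paley–Zygmund inequality, $Y\ge Mv/14$ with probability at least $\frac1{48}$. Independently, $\xi_1\le2v$ with probability at least $\frac34$. When both events occur,
$$1-\widehat Q_{i,1}\ge\frac{Y}{Y+1+2v}\ge\frac{\min\{1,Mv\}}{29}.$$
Uniform exploration misses option $1$ with probability at least $\frac12$. So every agent selects an inferior option with probability $\Omega(\min\{1,\kappa M/\sqrt N\})$, and it then adopts that option with probability at least $\frac14$. The claim follows from (1), the bound $1-Q^r_1\ge(D^r-D^r_1)/N$, and the uniformity of $Q^0$. ∎

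### 5.3 Privacy Preservation

**Theorem 5.5.** In every round of the algorithm of Sec. 4, the messages of an agent are $\varepsilon$-LDP with respect to its adoption vector, including the null vector.

*Proof.* As in [1], two adoption vectors differ in at most two bits, and each such bit changes the probability of a report by a factor of at most $(1-p)/p=e^{\varepsilon/2}$. The report is therefore $\varepsilon$-LDP. Everything the agent sends in the round is computed from its report, its incoming messages and independent coins. Such post-processing preserves the guarantee. ∎

## 6 Conclusion and Future Work

Private social learning does not need an exponentially large population. A number of agents polylogarithmic in $M$ is enough, and $N$ anonymous agents learn about as fast as one learner who observes $\min\{M,\delta\varepsilon\sqrt N\}$ options per round. The original dynamics also works with polynomially many agents, but it needs order $M^2/\varepsilon^2$ of them.

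The results have limitations. The constants and logarithmic powers in Theorem 5.2 are large, and we report no simulations. The time bounds match only for $\varepsilon\le1$ and under (7), and we have not shown that (7) is necessary. For the baseline, the exponent of $1/\delta$ in the required population lies between $2$ and $4$.

Two further directions are open. The lower bound does not cover sampling rules that use the identities of senders or an agent's own last adoption, and such rules might be faster. Also, as in [1], privacy is guaranteed per round. It would be interesting to find the optimal trade-off under a single budget for the whole execution.
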